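# Multi-band robustness cuts can need $K^{(1-o(1))n}$ rounds for a single uncertain constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Büsing and D'Andreagiovanni showed that, under multi-band uncertainty, a most violated robustness cut can be found by one min-cost flow computation. We study how many rounds the resulting cutting plane method needs. With $n$ variables, $K$ nonzero bands and one uncertain row, counting scenarios gives at most $(K+1)^n$ rounds. We show that, for $2\le K\le n$, the method can need $(K/(16\log_2^2K))^n$ rounds, even if the only other constraints are $0\le x\le 1$. The worst case is therefore $K^{(1-o(1))n}$ as $K\to\infty$. The bound does not depend on tie-breaking, and all the cuts that we count define facets. Two bands already give exponentially many rounds. With a linear number of bands, we also obtain an exponential bound for every rule that adds only cuts whose violation is within a prescribed factor of the maximum. Our instances have polynomial encoding length, but their objective coefficients differ by exponential factors.

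## 1 Introduction

Robust Optimization asks for solutions that stay feasible for all data in a given uncertainty set. The set of Bertsimas and Sim [3] gives each coefficient one deviation band and limits the number of coefficients that deviate. The multi-band set of Büsing and D'Andreagiovanni [5,6] has several bands, each with its own limits, and can thus follow a histogram of observed deviations.

Two solution methods are developed in [5]. One solves a compact linear counterpart. The other starts from the nominal problem and repeatedly adds a worst-case scenario, found by min-cost flow, as a *robustness cut*. The second method was slightly faster on the largest test instances of [5], and its refinement is proposed there as future work. For the single-band model, the two approaches are compared experimentally in [2,7].

The separation theorem of [5] bounds the cost of a round, but not the number of rounds. An optimal basis contains at most $n$ cuts, whereas there can be $n!$ undominated scenarios. We show that the worst case is close to the number of scenarios.

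The closest earlier result that we know is Nemirovski's example for Kelley's method [8], presented in [11, Sect. 3.3.2]. It needs on the order of $(2/\sqrt3)^n\ln(1/\varepsilon)$ steps to reach accuracy $\varepsilon$. It uses a non-polyhedral function and an unfavourable choice among optimal solutions of the relaxations. With integer variables, a relaxation may need exponentially many scenarios however they are chosen [15, Thm. 3.5], which cannot happen for a Linear Program. On the positive side, Mutapcic and Boyd [10] prove convergence of scenario generation with a bound exponential in the dimension. Zhou, Gupta and Udell [14] prove linear convergence of a variant of Kelley's method when the objective has a smooth, strongly convex term. We know of no published superpolynomial lower bound for a single multi-band row.

Our constructions borrow three classical ideas: the hierarchy of scales of Klee and Minty [9], the slow progress of Newton's method on piecewise linear functions with geometric slopes (see [12] for that method), and cuts that exclude a binary pattern [1]. The new part is to realize a counter with nearly $K$ states per variable inside one multi-band row.

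**Contributions and Outline.** For programs with one uncertain row and bounds $0\le x\le1$, we prove:

1. a lower bound of $(K/(16\log_2^2K))^n$ rounds for $2\le K\le n$, against the upper bound $(K+1)^n$;
2. a lower bound of $2^{(n-1)/2}$ rounds for odd $n$, with two bands and a row of polynomially bounded integers;
3. a lower bound of $2^{(n-1)/4}$ rounds for $n\equiv1\pmod 4$ and $K=n-1$, valid for every rule that adds only approximately most violated cuts.

Section 2 contains the first two results and Section 3 the third.

### 1.1 Model and Notation

The lower bounds need only a special case of the model of [5], without negative bands or lower limits. Coefficient $j$ has a nominal value $\bar a_j$, of either sign, and deviations $0=d_j^0<d_j^1<\dots<d_j^K$. Its largest value in band $k$ is
$$a_j(k)=\bar a_j+d_j^k.$$
A *scenario* is a vector $t\in\{0,\dots,K\}^n$ in which each band $k\ge1$ occurs at most $u_k$ times. It is *full* if each band $k\ge1$ occurs exactly $u_k$ times. The *single-row problem* is
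$$\max\Big\{c'x:\ \sum_j a_j(t_j)\,x_j\le b\ \text{ for all scenarios } t,\quad 0\le x\le1\Big\}.\tag{SR}$$
The inequality of $t$ is its *cut*, and $\sum_j a_j(t_j)x_j-b$ is its *violation* at $x$.

The *master problem* consists of the bounds, the nominal row and the cuts added so far. In a *round*, the method of [5] solves the master problem exactly and finds a scenario of maximum violation. If this violation is positive, it adds the cut. Otherwise it stops. No cut is added twice and the nominal row is never added, so there are at most $(K+1)^n$ rounds. This bound also holds in the general model with $K$ nonzero bands.

Our objectives come from the following standard fact.

**Lemma 1.** *Let the data of the row be integers, and fix an order of the variables. There is a positive integer vector $c$, of encoding length polynomial in that of the row, such that the unique optimum of every feasible master problem is its lexicographically largest point.*

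*Proof.* Let $A\ge1$ bound $|b|$ and all $|a_j(k)|$. By Cramer's rule, the vertices of any master problem have coordinates with denominators at most $\Delta=n!A^n$. Two different coordinates thus differ by at least $\Delta^{-2}$ and at most $1$. Take $W=2\Delta^2+1$ and $c=(W^{n-1},\dots,W,1)$ in the given order. Since $W^k\Delta^{-2}>\sum_{i<k}W^i$, this objective orders the vertices lexicographically. ∎

We write $y_j=1-x_j$ throughout, so the master problem minimizes $y$ lexicographically.

## 2 A Slow Instance for Robustness Cuts

Fix integers $1\le s\le r$ and $\theta\ge1$, and set
$$K=2r,\qquad n=(r+1)\theta+r,\qquad L=(r+1-s)\theta .$$
Let $u_k=1$ for odd $k$ and $u_k=\theta$ for even $k\ge2$. A full scenario then puts exactly $\theta$ indices in every even band, including band $0$.

The indices $1,\dots,L$ are *counters* and the others are *fillers*. The last $r-1$ fillers are *blockers*. Each index has an even *home band* $h_j$. The first $\theta$ counters have home $2(r-s)$, the next $\theta$ have home $2(r-s)-2$, and so on down to home $0$. Fillers have home $0$.

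We use the constants
$$Q=n^2K,\qquad M=n^2Q,\qquad R=M+2,\qquad C=32nR .$$
Let $q_j=jQ$ for counters, $q_j=nQ$ for blockers, and $q_j=0$ for the other fillers. Define
$$\varphi_j(k)=(n-j)k+\begin{cases}q_j&\text{if $k$ is odd and } k>h_j,\\ 0&\text{otherwise,}\end{cases}$$
$$d_j^k=C^k-1+\varphi_j(k),\qquad \bar a_j=-d_j^{h_j},\qquad b=\sum_{k=1}^K u_k(C^k-1)+\sum_j\bar a_j-R .$$
The objective is given by Lemma 1, with the fillers first, followed by the counters $1,\dots,L$. We call this instance $I(r,s,\theta)$. Its encoding length is polynomial in $n$.

Since $\varphi_j(0)=0$ and $0\le\varphi_j(k)\le M\le C/4$, the deviations start at $0$, increase strictly, and satisfy $d_j^k\le2C^k$. Moreover,
$$a_j(h_j)=0,\qquad C^k/2\le a_j(k)\le 2C^k\quad\text{for } k>h_j.\tag{1}$$
All homes are at most $K-2$, so $b\ge C^K-1-2nC^{K-2}-R>0$. Hence $x=0$ is robust feasible. Since $\bar a\le0$, the nominal row is implied by the bounds.

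For a full scenario $t$, let $\Phi(t)=\sum_j\varphi_j(t_j)$. The terms $(n-j)t_j$ sum to less than $Q$, and at most $r$ indices earn their $q_j$. Thus $0\le\Phi(t)\le M$. The violation of $t$ is
$$R+\Phi(t)-\sum_j a_j(t_j)\,y_j.\tag{2}$$

The idea is that the magnitude of $y_j$ determines a highest band, the cap of $j$, which a worst-case scenario can use for index $j$. Each cut lowers the cap of one counter. Older cuts that placed this counter above its new cap become slack, and the later counters then start again.

Formally, a *cap vector* $\mu$ has even entries with $h_j\le\mu_j\le K$, and $\mu_j=K$ for all fillers. We say that $y$ *encodes* $\mu$ if
$$y_j=0\ \text{ when } \mu_j=K,\qquad R-1\le a_j(\mu_j+1)\,y_j\le2R\ \text{ when }\mu_j<K .$$
In that case (1) gives $0\le y_j\le4R/C^{\mu_j+1}<1$. It also gives
$$|a_j(k)\,y_j|\le 8R/C=1/(4n)\quad\text{for } k\le\mu_j,\tag{3}$$
$$a_j(k)\,y_j\ge R-1\quad\text{for } k\ge\mu_j+1,\tag{4}$$
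$$a_j(k)\,y_j\ge C(R-1)/4>2R\quad\text{for } k\ge\mu_j+2.\tag{5}$$

Let $e(\mu)$ be the last counter $j$ with $\mu_j>h_j$, or $0$ if there is none. For $j=1,\dots,L$ in turn, let $g_j$ be the highest even band $k\le\mu_j$ that occurs fewer than $\theta$ times among $g_1,\dots,g_{j-1}$. By induction, $g_j$ exists and $g_j\ge h_j$. Indeed, an earlier counter $i$ has $g_i\ge h_i\ge h_j$, so it can use band $h_j$ only if $h_i=h_j$, and fewer than $\theta$ earlier counters have this home. Note that $g_j$ depends only on $\mu_1,\dots,\mu_j$.

We first determine the outcome of the separation step.

**Proposition 1.** *Let $y$ encode $\mu$, and let $e=e(\mu)\ge1$. There is a unique scenario $t$ of maximum violation. It is full, its violation is at least $R-1/4$, and*
$$t_j=g_j\ \ (j<e),\qquad t_e=\mu_e-1,\qquad t_j=h_j\ \ (e<j\le L).$$

*Proof.* If a scenario is not full, we can move an index from band $0$ to a band with spare capacity. This increases the violation because $x>0$. We therefore consider only full scenarios.

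There is a full scenario $t^\circ\le\mu$. To obtain it, put $e$ in band $h_e+1$, the other counters at home, the blockers in the other odd bands, and the remaining fillers in the remaining places.

By (2) and (3), the violation of a full scenario $t\le\mu$ is within $1/4$ of $R+\Phi(t)$, and so is at least $R-1/4$. If instead $t_j>\mu_j$ for some $j$, then (3) and (4) bound the violation by
$$R+M-(R-1)+\tfrac14<R-\tfrac14 .$$
Since $\Phi$ is integral, every most violated scenario maximizes $\Phi$ among the full scenarios $t\le\mu$. Let $t$ be such a maximizer.

Only blockers and counters with $\mu_j>h_j$ can earn a positive $q_j$. There are $r$ odd places, so the total earned is at most $(r-1)nQ+eQ$, and $t^\circ$ attains this value. Any smaller total loses at least $Q$, which the terms $(n-j)t_j$ cannot compensate. Hence the odd bands of $t$ hold exactly the blockers and $e$, and $t_e>h_e$. This fixes the parity of every $t_j$.

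For an index $j$, let $k\le\mu_j$ be the highest band of the same parity as $t_j$ that is not filled by smaller indices. Then $t_j\le k$. Suppose that $t_j<k$. Since $t$ is full, band $k$ contains an index $i>j$. Exchanging the bands of $i$ and $j$ respects the caps and preserves the earned $q$-terms. It increases $\Phi$ by $(i-j)(k-t_j)>0$, a contradiction.

Thus $t_j=k$ for every $j$, which determines $t$ one index at a time. This rule gives $t_j=g_j$ for $j<e$ and $t_e=\mu_e-1$. For $e<j\le L$ we have $\mu_j=h_j$, and band $h_j$ is not filled by smaller indices, by the argument used for $g_j$. Hence $t_j=h_j$. ∎

We say that a full scenario $t$, or its cut, has *level* $e\in\{1,\dots,L\}$ if:

- $t_j$ is even and $t_j\ge h_j$ for $j<e$;
- $t_e$ is odd and $t_e>h_e$;
- $t_j=h_j$ for $e<j\le L$.

The scenario of Proposition 1 has level $e(\mu)$. We call a cut of level $j$ *relevant* for $\mu$ if $t_i\le\mu_i$ for all $i<j$. The next proposition solves the master problem.

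**Proposition 2.** *Suppose that every cut added so far has a level. Then the optimum of the master problem encodes the cap vector defined, for $j=1,\dots,L$ in turn, by*
$$\mu_j=\min\big(\{K\}\cup\{t_j-1:\ t \text{ is an added cut of level $j$ that is relevant for }\mu\}\big).$$

*Proof.* If $y$ vanishes on the fillers, a cut of level $j$ reads
$$a_j(t_j)\,y_j\ \ge\ R+\Phi(t)-\sum_{i<j}a_i(t_i)\,y_i .\tag{6}$$
All the coefficients $a_i(t_i)$ here are nonnegative, and $a_j(t_j)\ge C/2\ge2R$. So (6) holds whenever $y_j=1$.

It follows that the lexicographic minimum does vanish on the fillers. It also follows that values $y_1,\dots,y_j\in[0,1]$ satisfying the cuts of level at most $j$ always extend to a feasible point. Hence, given $y_1,\dots,y_{j-1}$, the optimal $y_j$ is the least nonnegative number that satisfies the cuts of level $j$.

Assume inductively that $y_1,\dots,y_{j-1}$ encode $\mu_1,\dots,\mu_{j-1}$. A cut of level $j$ that is not relevant has $t_i\ge\mu_i+2$ for some $i<j$, by parity. By (5), its right-hand side in (6) is negative. For a relevant cut, the right-hand side lies in $[R-1,2R]$ by (3).

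If no cut is relevant, then $y_j=0$, as required. Otherwise let $k$ be the least value of $t_j$ among the relevant cuts. Those with $t_j=k$ impose lower bounds on $y_j$ of at least $(R-1)/(2C^k)$. The others impose lower bounds of at most $4R/C^{k+2}$, which is smaller. Therefore $a_j(k)y_j\in[R-1,2R]$, and $y_j$ encodes $\mu_j=k-1$. ∎

We can now count the rounds.

**Theorem 1.** *On $I(r,s,\theta)$, the cutting plane method performs at least*
$$N=(s+1)^{(r+1-s)\theta}$$
*rounds. In each of the first $N-1$ rounds, the master optimum and the most violated scenario are unique. The added cut is violated by at least $1$ and defines a facet of the feasible set of* (SR).

*Proof.* By Propositions 1 and 2 and induction, each iterate encodes a cap vector $\mu$, and the method adds a cut of level $e(\mu)$ for as long as $e(\mu)\ge1$. The method is finite, so there is a first round $T$ with $e(\mu)=0$. We show that $T\ge N$.

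For $0\le j\le L$, split the rounds $1,\dots,T$ after every round with $e(\mu)\le j$, and call the resulting intervals *$j$-phases*. By Proposition 2, the caps $\mu_1,\dots,\mu_j$ depend only on cuts of level at most $j$. They are therefore constant during a $j$-phase.

Call a $j$-phase *fresh* if every cut $t$ of level greater than $j$ that was added before the phase has $t_i>\mu_i$ for some $i\le j$. The only $0$-phase is fresh. It suffices to prove that every fresh $(j-1)$-phase contains at least $s+1$ fresh $j$-phases, since there are then at least $(s+1)^L=N$ disjoint $L$-phases.

Let $P$ be a fresh $(j-1)$-phase. In its first round no cut of level $j$ is relevant, so $\mu_j=K$. A cut of level $j$ added during $P$ has $t_i=g_i\le\mu_i$ for $i<j$, and $t_j=\mu_j-1$. It thus lowers $\mu_j$ by exactly $2$. The last round of $P$ has $e(\mu)<j$, and hence $\mu_j=h_j$. Consequently $P$ consists of $j$-phases
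$$P_K,\ P_{K-2},\ \dots,\ P_{h_j},\qquad\text{with }\mu_j=k\text{ during }P_k .$$
The phase $P_K$ is fresh because $P$ is.

The bands $g_1,\dots,g_{j-1}$ are constant during $P$. Call an even band *open* if it occurs fewer than $\theta$ times among them. We claim that $P_{k-2}$ is fresh whenever $k>h_j$ is open. Cuts added before $P$ meet the condition because $P$ is fresh. A cut of level greater than $j$ added in some $P_{k'}$ with $k'\ge k$ puts $j$ in the highest open band not above $k'$. It therefore has $t_j\ge k>k-2$, which proves the claim.

To count the open bands, write $h_j=2a$. By the choice of homes, $j-1<(r-s-a+1)\theta$, so at most $r-s-a$ even bands are not open. There are $r-a$ even bands above $h_j$, so at least $s$ of these are open. Together with $P_K$, they give $s+1$ fresh $j$-phases. Hence $T\ge N$.

Uniqueness and the size of the violation follow from Lemma 1 and Proposition 1. Finally, let $t$ be added at $x$ in a round before $T$, and put $V=\sum_ja_j(t_j)x_j$. Since $V>b>0$ and $x>0$, the point $(b/V)x$ lies in the open unit cube. It satisfies the cut of $t$ with equality and all other cuts strictly. This cut therefore defines a facet. ∎

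Suitable parameters give the announced bounds.

**Corollary 1.** *Let $2\le K\le n$, and let $T(n,K)$ be the largest number of rounds on single-row problems with at most $n$ variables and at most $K$ nonzero bands. Then*
$$\Big(\frac{K}{16\log_2^2K}\Big)^n\ \le\ T(n,K)\ \le\ (K+1)^n .$$
*The lower bound holds for integer instances of encoding length polynomial in $n$. In particular, $T(n,n)=n^{(1-o(1))n}$.*

*Proof.* The upper bound was noted in Section 1.1. Put $\lambda=\log_2K$. We may assume $K>16\lambda^2$, since the lower bound is otherwise trivial. Choose
$$r=\lfloor K/\lambda\rfloor,\qquad s=\lfloor r/\lambda\rfloor,\qquad\theta=\lfloor (n-r)/(r+1)\rfloor .$$
These parameters are admissible, and $I(r,s,\theta)$ has at most $n$ variables and at most $K$ nonzero bands. We have $(r+1)\theta\ge n-2r\ge(1-2/\lambda)n$, so
$$L\ge(1-1/\lambda)(1-2/\lambda)\,n\ge n-3n/\lambda .$$
Since $K/(2\lambda^2)\le s+1\le K$ and $K^{3/\lambda}=8$, we obtain
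$$(s+1)^L\ge\Big(\frac{s+1}{8}\Big)^n\ge\Big(\frac K{16\lambda^2}\Big)^n.\qquad∎$$

**Corollary 2.** *For odd $n\ge3$, there is a single-row problem with two nonzero bands on which the method needs at least $2^{(n-1)/2}$ rounds. The data of its row are nonnegative integers of size $O(n^{11})$.*

*Proof.* Take $r=s=1$ and $\theta=(n-1)/2$. Then $\bar a=0$ and $C=O(n^5)$. ∎

The cuts counted in Corollary 2 are violated by at least $1$. The bound therefore survives an inverse polynomial feasibility tolerance relative to $b$.

Theorem 1 also covers two common refinements of separation.

- *Separating a boundary point.* One may separate the point where the segment from the origin to $x$ leaves the robust set, in the manner of Veinott [13]. Scaling $x$ does not change the worst-case scenario, so the same cuts are produced.
- *Choosing a deepest cut.* One may divide each violation by a fixed norm of the coefficient vector. Add a large integer to $b$ and to the nominal coefficient of one filler, and apply Lemma 1 again. The iterates and their violations are unchanged, while the ratios between the norms of the cuts tend to $1$. For a large enough integer, the unique most violated cut is also the deepest.

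## 3 Approximate Separation of Robustness Cuts

In the instances of Section 2, many scenarios are almost as violated as the worst one. One might hope to gain by choosing cleverly among them, or by adding all of them. For an integer $\rho\ge1$, we call a variant of the method *$\rho$-greedy* if, at each non-robust iterate, it adds a nonempty set of cuts, each with at least $1/\rho$ of the maximum violation. We construct an instance on which all such variants are slow.

Fix $L\ge1$ and set
$$\gamma=\rho+1,\qquad G=\gamma^L,\qquad H=4LG^2,\qquad B=3H .$$
Take $K=4L$ and $u_k=1$ for $k\ge1$. The variables are indexed by $0,\dots,K$, so the full scenarios are the permutations of $\{0,\dots,K\}$. Let $\alpha_0=0$ and, for $j=1,\dots,L$,
$$\alpha_{4j-3}=(3j-2)BG,\qquad\alpha_{4j-2}=(3j-1)BG,\qquad\alpha_{4j-1}=\alpha_{4j-2}+B,\qquad\alpha_{4j}=3jBG .$$
We define a digraph on $\{0,\dots,K\}$ with the following arcs and weights $w$.

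| Arc | Weight |
|---|---|
| $i\to i$, for every $i$ | $0$ |
| $0\to2$ | $0$ |
| $4j-2\to4j$ (*up*) | $0$ |
| $4j-2\to4j-3$ (*down*) | $-G\gamma^j$ |
| $4j-2\to4j-1$ (*exit*) | $\gamma^j$ |
| $4j\to4j+2$ and $4j-3\to4j+2$, for $j<L$ | $0$ |
| $4j-1\to0$ | $0$ |

For every pair $(i,k)$ that is not an arc, put $w(i,k)=-H$. The row is
$$a_i(k)=\alpha_k-\alpha_i+w(i,k),\qquad b=0,$$
with $\bar a_i=a_i(0)$ and $d_i^k=a_i(k)-a_i(0)$. Since $|w|\le H$, we have $d_i^{k+1}-d_i^k\ge B-2H=H$, so this is a multi-band set. Again $\bar a\le0$, and the nominal row is implied by the bounds.

The indices $2,6,\dots,4L-2$ are the counters and the others are fillers. We apply Lemma 1 with the fillers first, followed by the counters in increasing order.

**Theorem 2.** *This single-row problem has $n=4L+1$ variables, $n-1$ nonzero bands, and encoding length polynomial in $n$ and $\log\rho$. Every $\rho$-greedy method performs exactly $2^L$ rounds on it.*

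*Proof.* Put $Y_j=\gamma^j/(B+\gamma^j)\le1/2$ and $z_j=y_{4j-2}/Y_j$. We consider points at which $y$ vanishes on the fillers. The violation of a permutation $t$ is
$$\sum_i\big(w(i,t_i)-a_i(t_i)\,y_i\big).\tag{7}$$

Without the loops and node $0$, the digraph is acyclic. A permutation that uses only arcs is thus the identity, with violation $0$, or a single cycle through $0$. Such a cycle passes the first $j-1$ counters by up or down arcs and takes the exit of the $j$th counter. We denote it by $(p,j)$, where $p\in\{0,1\}^{j-1}$ has $p_i=0$ for up and $p_i=1$ for down. By (7), its violation is
$$\gamma^j(1-z_j)\ -\sum_{i<j:\ p_i=0}GBY_i\,z_i\ -\sum_{i<j:\ p_i=1}G\gamma^i(1-z_i).\tag{8}$$
Note that $BY_i\ge\gamma^i/2\ge1$. For binary $z_i$, the term subtracted for $i$ is therefore $0$ if $z_i=p_i$ and at least $G$ otherwise.

*Separation.* Let $z$ be binary. By (8), the cut $(p,j)$ is violated exactly when $p=(z_1,\dots,z_{j-1})$ and $z_j=0$. Its violation is then $\gamma^j$.

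No other scenario is violated. In (7), a pair that is not an arc contributes at most
$$-H+(\alpha_K+H)\,G/B=-LG^2+G/3\le-LG .$$
Only exits contribute positively, and they give at most $LG$ in total. This excludes the other permutations, so every permutation has violation at most $G$. A scenario that is not full can be completed to a permutation by moving indices out of band $0$. Each move raises the violation by at least $H/2\ge G$, so such a scenario is not violated either.

Since $\gamma>\rho$, a $\rho$-greedy method has only one choice. It adds the cut $((z_1,\dots,z_{j-1}),j)$, where $j$ is the last position with $z_j=0$. It stops exactly when $z=(1,\dots,1)$.

*Master problem.* Suppose that only cuts $(p,j)$ have been added. By (8), a binary prefix $z_1,\dots,z_j$ that satisfies the cuts with exit at most $j$ extends to a feasible point if we append ones. In particular, the optimal $y$ vanishes on the fillers. By induction on $j$, the lexicographic minimum has $z_j=1$ if the cut $((z_1,\dots,z_{j-1}),j)$ has been added, and $z_j=0$ otherwise.

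The first iterate is thus $z=0$. Assume that the iterates so far have increased lexicographically, and let $j$ be the last zero of the current one. The new cut leaves $z_1,\dots,z_{j-1}$ unchanged and sets $z_j=1$. No earlier iterate began with $(z_1,\dots,z_{j-1},1)$, so no added cut has a pattern beginning in this way. All later entries therefore become $0$. Each round thus adds one to the binary number $z$, and all $2^L$ values are visited. ∎

We may take $\rho=2^n$ and still have polynomial encoding length. Some restriction on the added cuts is necessary. A method that adds *all* violated cuts adds a new member of a fixed optimal basis in every round, until the optimal value is reached.

## 4 Conclusions and Future Work

Although multi-band robustness cuts are easy to separate, the method based on them has worst case $K^{(1-o(1))n}$ for $K\le n$ and $K\to\infty$, already for one uncertain row with bounded variables. Its cuts can all be facets, and choosing them by depth does not help. With linearly many bands, adding all nearly most violated cuts still leaves an exponential worst case.

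The slowness comes from storing each scenario as a single inequality. Following the multicut idea of Birge and Louveaux [4], one can instead add the constraints of the compact counterpart of [5] for the pairs $(j,k)$ that the scenario uses. In the setting of Section 1.1, weak duality then protects against every scenario made of pairs already seen. Each violated scenario brings a new pair, so at most $nK+1$ rounds occur.

Our results do not cover the single-row problem with one band or with polynomially bounded objective coefficients. Nor do they cover bands of equal width proportional to the nominal values, as used in the experiments of [5]. It also remains open whether the logarithmic factor in Corollary 1 can be removed.
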